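# A SHARP SPARSITY THRESHOLD FOR ORACLE MODEL SELECTION IN SMOOTH NONLINEAR MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Jiang, Jiang and Song (2012) studied the oracle property of penalized weighted composite quantile regression (WCQR) for nonlinear models with $p$ parameters, $p^3/n\to0$. We determine how large the true model can be. The regression function is assumed identifiable, with a sub-Gaussian gradient and Hölder smoothness $\alpha>1$ in every direction, and the errors are independent of the covariates. Suppose there are $s$ nonzero parameters, all of larger order than $\{\log(2p)/n\}^{1/2}$, and $s\log(np)\le n^{1-\delta}$ for some $\delta>0$. We construct a SCAD-penalized, bias-corrected WCQR estimator that has the oracle property when $s=o(n^{1-1/\alpha})$. Signed and data-driven weights are allowed. With a growing number of quantiles it attains the oracle Cramér–Rao bound for any unknown error density with finite Fisher information. The condition on $s$ is sharp over this class of models: if it fails, there is a model in which no estimator has the oracle property, even when the support and a normal error law are known.

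*Key words and phrases:* Adaptive estimation, bias correction, composite quantile regression, NP-dimensionality, oracle property, SCAD.

## 1. Introduction

Penalized methods such as the SCAD (Fan and Li (2001)) select variables and estimate coefficients at the same time. Zou and Yuan (2008) combined penalization with composite quantile regression (CQR), which needs no moments of the error. Jiang, Jiang and Song (2012), henceforth JJS, gave the quantiles unequal, data-driven weights and treated the nonlinear model

$$y_i=f(x_i,\beta^*)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

Here $f$ is known and $\beta^*\in\mathbb R^p$ has support $S$ of size $s\ge1$. We take the pairs $(x_i,\varepsilon_i)$ to be i.i.d., with $\varepsilon_i$ independent of $x_i$. The error distribution $F$ is fixed and unknown. The law of $x_i$ is also unknown, and it may change with $n$, as may $f$, $p$ and $\beta^*$.

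Put $\mathbf G=\mathrm{Var}\{\nabla f(x,\beta^*)\}$. An estimator has the *oracle property with variance $\sigma^2$* if it selects $S$ with probability tending to one and

$$\sqrt n\,e_n'\mathbf G_{SS}^{1/2}(\hat\beta_S-\beta_S^*)\xrightarrow{\mathcal D}N(0,\sigma^2) \tag{1.2}$$

for every deterministic sequence of unit vectors $e_n\in\mathbb R^s$. Theorems 2 and 3 of JJS state this property for WCQR-SCAD with a fixed number of quantiles, under $p^3/n\to0$ and signals of larger order than $(p/n)^{1/2}$. JJS conjectured that exponentially large $p$ could be allowed.

For linear models, exponentially large $p$ was treated by Bradic, Fan and Wang (2011) and Gu and Zou (2020). Moon and Zhou (2022) obtained a near-oracle rate for smoothed CQR with signals of order $(\log p/n)^{1/2}$. Yang et al. (2015) and Zhang, Lian and Yu (2020) studied sparse nonlinear models of single-index form. In fixed dimension, adaptation to the error density is classical (Bickel (1982)), and Zhao and Xiao (2014) achieved it by combining quantiles.

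The harder question is the size of $s$. Nonlinearity creates a bias of order $s/n$, which matters once $s\asymp\sqrt n$ (cf. Portnoy (1988)). For smooth estimating equations without model selection, Lin et al. (2024) showed that the jackknife extends the admissible dimension to about $n^{2/3}$. Koltchinskii and Li (2023) reached $n^{1-1/\alpha}$ for $\alpha$-smooth functionals, given a base estimator whose linear functionals are already root-$n$ consistent. In model (1.1), finding such an estimator is itself the problem. Related corrections are developed by Chang and Kuchibhotla (2026) and Bonhomme et al. (2026).

We solve this problem for identifiable, $\alpha$-smooth regression functions with sub-Gaussian gradients, as specified in the Appendix. Suppose that $s\log(np)\le n^{1-\delta}$ and that the signals are of larger order than $\{\log(2p)/n\}^{1/2}$. We show that the oracle property is attainable throughout this class if and only if

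$$\kappa_n:=\sqrt n\,(s/n)^{\alpha/2}\to0,\qquad\text{that is,}\qquad s=o(n^{1-1/\alpha}). \tag{1.3}$$

The threshold contains no logarithm and does not involve $p$. A Lipschitz Hessian corresponds to $\alpha=3$ and gives $s=o(n^{2/3})$. For the linear and logistic models of Section 4, $s\log(np)\le n^{1-\delta}$ is the only restriction on the dimensions. If the error density has finite Fisher information, the limiting variance can be made equal to the Cramér–Rao bound. We know of no earlier result of this scope.

Two ideas are borrowed. Evaluating a Taylor polynomial at independent estimators is the device of Koltchinskii and Li (2023), and the lower bound adapts a construction of Nemirovski (2000). What we add is a recursion that places this device inside a SCAD-penalized Newton step. The recursion needs only a crude pilot estimator, and it removes the bias and the selection errors together.

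Two limitations should be noted. Our estimator is not the JJS minimizer, since Proposition 1 shows that a change is necessary. Also, our conditions on dimension and signal strength are weaker than those of JJS, but our conditions on $f$ are not implied by theirs.

Section 2 defines the estimator and gives its properties. Section 3 contains the lower bound and Section 4 gives examples. Conditions and proofs are in the Appendix.

## 2. Oracle Model Selection Based on Corrected Composite Quantile Scores

Let $0<\tau_1<\dots<\tau_K<1$ and $\rho_\tau(t)=t\{\tau-I(t<0)\}$. The WCQR-SCAD criterion of JJS is

$$\sum_{k=1}^K\omega_k\sum_{i=1}^n\rho_{\tau_k}\{y_i-f(x_i,\beta)-b_k\}+n\sum_{j=1}^pp_\lambda(|\beta_j|). \tag{2.1}$$

The SCAD penalty is given by $p_\lambda(0)=0$ and $p_\lambda'(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$ fixed. Let $g$ be the error density, and put

$$b_k^*=F^{-1}(\tau_k),\qquad \mathbf g=(g(b_k^*))_{k\le K},\qquad \Omega_{kl}=\min(\tau_k,\tau_l)-\tau_k\tau_l .$$

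The WCQR variance is $\sigma^2(\omega)=\omega'\Omega\omega/(\omega'\mathbf g)^2$. It is smallest at $\omega=\Omega^{-1}\mathbf g$, which can have negative entries. Direct minimization of (2.1) meets two obstacles.

**Proposition 1.** (i) *If $\omega_k<0$ and $n\tau_k$ is not an integer for some $k$, then (2.1) has no local minimizer in $(\beta,b_1,\dots,b_K)$.*

(ii) *Let $2\le p=s\le n$, $x\sim N(0,\mathbf I_s)$ and $\beta^*=\bar\beta=(2,\dots,2)'$. Put*

$$\Theta(\beta)=\beta+(\|\beta_{-1}-\bar\beta_{-1}\|^2,0,\dots,0)',$$

*where $\beta_{-1}$ omits the first coordinate. The models $f=x'\beta$ and $f=x'\Theta(\beta)$ generate the same data, and both satisfy (B1)–(B2) for every $\alpha$. Suppose $\hat\theta$ satisfies (1.2) in the first model and $\Theta^{-1}(\hat\theta)$ satisfies (1.2) in the second, with the same $\sigma^2>0$. Then $s^2/n\to0$.*

Part (ii) applies to any method that commutes with reparametrization, including WCQR and maximum likelihood with known support. We therefore work with the WCQR score and correct its bias.

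Let $\ell=\lceil\alpha\rceil-1$. For a smooth function $\psi$, write $\Psi(\beta)=\psi\{y-f(x,\beta)\}$. Given a *center* $\beta^{(0)}$ and vectors $\beta^{(1)},\dots,\beta^{(\ell)}$, put $v_j=\beta^{(j)}-\beta^{(0)}$ and define

$$z=\nabla f(x,\beta^{(0)}),\qquad R_\psi=\Psi(\beta^{(0)})+\sum_{j=1}^\ell\frac1{j!}D^j\Psi(\beta^{(0)})[v_1,\dots,v_j]. \tag{2.2}$$

If all $\beta^{(j)}$ with $j\ge1$ equal $\beta^*$, then $R_\psi$ is a Taylor approximation to $\psi(\varepsilon)$, which is uncorrelated with $z$. Using independent estimators in the different arguments keeps their variances from turning into bias.

### 2.1. Model selection with SCAD penalty

Split the sample into halves $I_1$ and $I_2$. Divide $I_1$ into blocks of equal size $m$. The number of blocks needed depends only on $\alpha$ and $\delta$, so $m\asymp n$. Each block is used once.

We write $\widehat{\mathrm{Cov}}$ for a sample covariance with divisor equal to the number of observations used. The standard normal distribution function and density are $\Phi$ and $\phi$. Let $\bar s\ge s$ be the bound on model size in (A1), and let $\mathcal B$ be the parameter set in (B1).

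**Step 1 (Pilot).** Let $\mathcal N$ be a maximal $1/n$-separated set of $\bar s$-sparse points of $\mathcal B$. On one block, minimize over $\beta\in\mathcal N$ the sum

$$\sum_{i\le m/2}\big|y_{2i}-f(x_{2i},\beta)-y_{2i-1}+f(x_{2i-1},\beta)\big| .$$

**Step 2 (Update).** Given a center $\beta^{(0)}$, use one block to compute $\hat{\mathbf G}=\widehat{\mathrm{Cov}}(z,z)$ and the average $\hat\mu$ of $\phi\{y_i-f(x_i,\beta^{(0)})\}$. Put $\psi_0=\Phi-1/2$, and let $[\,\cdot\,]$ denote clipping to $[-1,1]$. An *update* takes $\beta^{(1)},\dots,\beta^{(\ell)}$ and a new block, forms

$$V=\hat{\mathbf G}\beta^{(1)}+\hat\mu^{-1}\widehat{\mathrm{Cov}}(z,[R_{\psi_0}]),$$

and returns

$$\beta^+\in\mathop{\arg\min}_{\beta\ \bar s\text{-sparse}}\Big\{\tfrac12\beta'\hat{\mathbf G}\beta-V'\beta+\sum_{j=1}^pp_\lambda(|\beta_j|)\Big\}. \tag{2.3}$$

The estimator of *depth* $0$ is the center. An estimator of depth $t$ is the update of $\ell$ estimators of depth $t-1$ computed from disjoint blocks. All of them use the same $(\beta^{(0)},\hat{\mathbf G},\hat\mu)$.

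**Step 3 (Recentering).** Fix an integer $T$ with $\min(T,\alpha^T)\ge1/\delta$. Starting from the pilot, replace the center $T$ times by an estimator of depth $T$. At the final center, compute $\ell$ estimators $\beta^{(1)},\dots,\beta^{(\ell)}$ of depth $T$ from disjoint blocks. Put $\check\beta=\beta^{(1)}$, and let $\hat S$ be its support.

Ties are broken by a fixed measurable rule, and any undefined quantity is set to zero.

**Theorem 1 (Consistency).** *Suppose (A1)–(A2) and (B1)–(B2) hold, and let $F$ be arbitrary. Then*

(i) $\|\check\beta-\beta^*\|=O_p(\sqrt{s/n})$;

(ii) $e_n'(\check\beta-\beta^*)=O_p\{n^{-1/2}+(s/n)^{\alpha/2}\}$ *for deterministic unit vectors $e_n\in\mathbb R^p$;*

(iii) $P(\hat S=S)\to1$ *if $(s/n)^{\alpha/2}=o(\lambda)$.*

### 2.2. Estimation with weighted composite quantile scores

**Step 4 (Score).** On one more block, compute the residuals $\hat\varepsilon_i$ at the final center. Let $\hat b_k$ be their empirical $\tau_k$-quantile. With $\phi_h=h^{-1}\phi(\cdot/h)$, put

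$$\hat g(t)=m^{-1}\sum_i\phi_h(t-\hat\varepsilon_i),\qquad \hat{\mathbf g}=(\hat g(\hat b_k))_{k\le K}.$$

Take $\hat\omega$ to be either a given vector $\omega$ or the adaptive vector $\Omega^{-1}\hat{\mathbf g}$, and define

$$\hat\psi(t)=\frac1{\hat\omega'\hat{\mathbf g}}\sum_{k=1}^K\hat\omega_k\Big\{\tau_k-\Phi\Big(\frac{\hat b_k-t}h\Big)\Big\}. \tag{2.4}$$

This is the WCQR score, smoothed by convolution as in Fernandes, Guerre and Horta (2021).

**Step 5 (Final estimator).** Using all of $I_2$ for the sample covariance, put

$$\hat\beta^{I}_{\hat S}=\check\beta_{\hat S}+\hat{\mathbf G}_{\hat S\hat S}^{-1}\,\widehat{\mathrm{Cov}}(z_{\hat S},R_{\hat\psi}),\qquad \hat\beta^I_{\hat S^c}=0. \tag{2.5}$$

Exchange the two halves to obtain $\hat\beta^{II}$, and set $\hat\beta=(\hat\beta^I+\hat\beta^{II})/2$.

**Theorem 2 (Oracle property).** *Let $K$ and the $\tau_k$ be fixed. Suppose (A1)–(A3), (B1)–(B2) and (C1) hold, and $s=o(n^{1-1/\alpha})$. Use either a fixed $\omega$ with $\omega'\mathbf g\neq0$, or the adaptive weights. Then $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/n})$, and the following hold.*

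(i) *Sparsity: with probability tending to one, both halves select $S$, so that $\hat\beta_{S^c}=0$.*

(ii) *Asymptotic normality: (1.2) holds with $\sigma^2=\sigma^2(\omega)$ for fixed weights, and with $\sigma^2=(\mathbf g'\Omega^{-1}\mathbf g)^{-1}$ for adaptive weights.*

These are the limits in Theorems 2 and 3 of JJS. Their Theorem 4 shows that the second variance approaches the information bound if $K\to\infty$ after $n\to\infty$. The next result attains the bound with a single sequence of estimators.

**Theorem 3 (Efficiency).** *Let $K=K_n\to\infty$ and $\tau_k=k/(K+1)$, and use the adaptive weights. Suppose (A1)–(A3), (B1)–(B2) and (C2) hold, and $s=o(n^{1-1/\alpha})$. Then the conclusions of Theorem 2 hold with $\sigma^2=I_g^{-1}$, where $I_g=\int(g')^2/g$.*

The matrix $I_g\mathbf G_{SS}$ is the Fisher information for $\beta_S$ when $S$ is known and $g$ is known up to location.

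**Remark 1.** Condition (A3) can be met whenever (1.3) holds. Since $\sqrt{s/n}\le\kappa_n^{1/\alpha}$, one may take $h=\kappa_n^{1/\{\alpha(\ell+3)\}}$ and, in Theorem 3, $K=\lceil h^{-1/5}\rceil$. By Theorem 1(iii), $s$ may be replaced by $|\hat S|$ in these choices.

**Remark 2.** The results are asymptotic. The number of blocks can be large, and Step 1 and (2.3) are global minimizations. We make no claim about computing time.

## 3. Sharpness of the Sparsity Condition

In this section $g$ is known and satisfies

$$\int g(t)\log\frac{g(t)}{g(t+v)}\,dt\le C_gv^2\qquad\text{for all }v. \tag{3.1}$$

The normal, logistic, Student's $t$ and Cauchy densities are examples.

**Theorem 4 (Lower bound).** *Let $\alpha>1$, $p=s\ge2$, $s/n\to0$ and $x\sim N(0,\mathbf I_s)$, and assume (3.1). For every $M>0$ there are regression functions $f=f_n$ and finite sets $\mathcal P_n\subset[1,\infty)^s$ such that, for large $n$, the following hold.*

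(i) *For each $\beta^*\in\mathcal P_n$, $\mathbf G=\mathbf I_s$ and (B1)–(B2) hold, with constants free of $n$ and $\beta^*$.*

(ii) *Every estimator $\tilde\beta_1$ of the first coordinate satisfies*

$$\max_{\beta^*\in\mathcal P_n}P_{\beta^*}\{|\tilde\beta_1-\beta_1^*|\ge M(s/n)^{\alpha/2}\}\ge1/4 .$$

*If (1.3) fails and $\sigma^2$ is given, $M$ can be chosen so that no estimator satisfies (1.2) along every sequence $\beta^*\in\mathcal P_n$.*

Thus the condition on $s$ in Theorems 2 and 3 cannot be relaxed even to $s\le cn^{1-1/\alpha}$ with a small constant $c$. The term $(s/n)^{\alpha/2}$ in Theorem 1(ii) cannot be improved either. These are statements about the class of models, and a particular $f$ may allow more.

## 4. Examples

For $f=x'\beta$, Conditions (B1)–(B2) hold for every $\alpha$ if $x$ is uniformly sub-Gaussian, $\mathrm{Var}(x)\succeq c\mathbf I_p$ and $\|\beta^*\|\le n-1$.

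Next let $f=\Lambda(x'\beta)$, where $\Lambda'>0$ and all derivatives of $\Lambda$ are bounded. The logistic function used in the data example of JJS is of this type. Let $x$ be as above and centered, and let $\mathcal B$ be a ball of fixed radius about the origin, with $\beta^*$ bounded away from its boundary. Condition (B1) follows from $D^jf[u_1,\dots,u_j]=\Lambda^{(j)}(x'\beta)\prod_ix'u_i$.

For (B2), put $v=\beta-\beta^*$ and let $\bar\Lambda'$ be the average of $\Lambda'$ between $x'\beta^*$ and $x'\beta$. Then

$$\mathrm{Cov}\{f(x,\beta)-f(x,\beta^*),x'v\}=E\{\bar\Lambda'(x'v)^2\}\ge c\|v\|^2 .$$

The inequality follows by restricting to the event that $|x'\beta|$ and $|x'\beta^*|$ are below a large constant. The Cauchy–Schwarz inequality now gives (B2).

In both examples we may take $\alpha\ge1/\delta$, and then (A1) implies (1.3). The exponential model with normal covariates simulated by JJS is not covered, because its gradient is not sub-Gaussian.

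## Appendix. Conditions and Proofs of Theorems

### A.1. Regularity conditions

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The constants below do not depend on $n$.

(i) *Conditions on dimension and tuning.*

**(A1)** $s\le\bar s\le p$ and $\bar s\log(np)\le n^{1-\delta}$, for a known $\delta\in(0,1)$.

**(A2)** $\lambda\{n/\log(2p)\}^{1/2}\to\infty$ and $\beta_{\min}/\lambda\to\infty$, where $\beta_{\min}=\min_{j\in S}|\beta_j^*|$.

**(A3)** $K^4h\to0$ and $h^{-\ell-2}(\kappa_n+\sqrt{s/n})\to0$.

In (A1) one may take the largest admissible $\bar s$, so $s$ need not be known.

(ii) *Conditions on the regression function.* The known open convex set $\mathcal B$ lies in $\{\|\beta\|\le n\}$. It contains the ball of radius $c_0\in(0,1]$ about $\beta^*$.

**(B1)** The function $f(x,\cdot)$ is $\ell$ times continuously differentiable on $\mathcal B$. For all $q\ge1$, all $\beta,\tilde\beta\in\mathcal B$ and all unit vectors $u_i$,

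$$\|u_1'\nabla f(x,\beta)\|_q\le L\sqrt q,\qquad \|D^jf(x,\beta)[u_1,\dots,u_j]\|_q\le L_q\quad(2\le j\le\ell),$$

$$\|\{D^\ell f(x,\beta)-D^\ell f(x,\tilde\beta)\}[u_1,\dots,u_\ell]\|_q\le L_q\|\beta-\tilde\beta\|^{\alpha-\ell}.$$

**(B2)** $\mathrm{Var}\{f(x,\beta)-f(x,\beta^*)\}\ge c_0\|\beta-\beta^*\|^2$ for all $\beta\in\mathcal B$.

Letting $\beta\to\beta^*$ along lines shows that $\mathbf G\succeq c_0\mathbf I_p$.

(iii) *Conditions on the error distribution.*

**(C1)** $F$ has a density $g$ that is positive and continuous at each $b_k^*$.

**(C2)** $F$ has an absolutely continuous density $g$ with $I_g<\infty$.

Condition (C1) is Condition (C) of JJS.

### A.2. Proofs of Theorems

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. Put

$$\bar u=\bar s\log(np),\qquad \gamma=(\bar u/n)^{1/2}\le n^{-\delta/2}.$$

For a center $\beta^{(0)}$, write $v^*=\beta^*-\beta^{(0)}$, $r=\|v^*\|$ and $\mathbf G_0=\mathrm{Var}(z)$. Covariances and $L^q$ norms refer to a new observation, with all estimators held fixed. By (B1) and Minkowski's inequality,

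$$\|f(x,\beta)-f(x,\tilde\beta)\|_q\le L\sqrt q\,\|\beta-\tilde\beta\|,\qquad \|\mathbf G_0\|\le C,\qquad\|\mathbf G_0-\mathbf G\|\le Cr^{\min(1,\alpha-1)}. \tag{A.1}$$

We use two standard facts (Vershynin (2018), Chapters 2 and 4). Each holds with probability at least $1-Ce^{-u}$.

* An average of $m$ i.i.d. sub-Gaussian variables is within $C\sqrt{u/m}$ times their sub-Gaussian norm of its mean.
* If $k+u\le m$, the sample covariance matrix of $m$ i.i.d. uniformly sub-Gaussian vectors in $\mathbb R^k$ is within $C\sqrt{(k+u)/m}$ of the covariance matrix in operator norm.

We also use that the unit sphere of $\mathbb R^k$ has a $1/2$-net of at most $5^k$ points, and that $\|v\|\le2\max_e|e'v|$ over this net.

**Lemma A.1.** *Under (A1) and (B1)–(B2), the pilot is within $O_p(\gamma)$ of $\beta^*$.*

**Proof.** Let $\tilde\varepsilon=\varepsilon_2-\varepsilon_1$. Some interval of length $l$ has $F$-mass at least $1/2$. Divide it into $\lceil l/w\rceil$ cells of length at most $w$. The Cauchy–Schwarz inequality gives $P(|\tilde\varepsilon|\le w)\ge c\min(w,1)$. Since $\tilde\varepsilon$ is symmetric,

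$$E(|\tilde\varepsilon+v|-|\tilde\varepsilon|)=\int_0^{|v|}P(|\tilde\varepsilon|\le w)\,dw\ge c\min(v^2,|v|).$$

Put $t=\|\beta-\beta^*\|$ and

$$D_\beta=f(x_2,\beta^*)-f(x_2,\beta)-f(x_1,\beta^*)+f(x_1,\beta).$$

By (A.1) and (B2), $D_\beta$ has sub-Gaussian norm at most $Ct$, and $ED_\beta^2\ge2c_0t^2$. The Paley–Zygmund inequality gives $P(|D_\beta|\ge\sqrt{c_0}\,t)\ge c$. So the excess loss $|\tilde\varepsilon+D_\beta|-|\tilde\varepsilon|$ has mean between $c\min(t^2,t)$ and $Ct$, and sub-Gaussian norm at most $Ct$.

We have $|\mathcal N|\le\{p(1+2n^2)\}^{\bar s}\le e^{C\bar u}$. Hence, with probability tending to one, the average excess loss is within $C\gamma t$ of its mean for all $\beta\in\mathcal N$. Comparing the pilot with a point of $\mathcal N$ within $1/n$ of $\beta^*$ gives $c\min(t^2,t)\le C\gamma t+C/n$. Since $n^{-1/2}\le\gamma\to0$, this forces $t\le C\gamma$. ∎

**Lemma A.2.** *Assume (B1) and $r<c_0$. Let $\psi$ be bounded, with derivatives of orders $1,\dots,\ell+1$ bounded by $B$. Define*

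$$H_j[u_1,\dots,u_j]=\frac1{j!}\mathrm{Cov}\{z,D^j\Psi(\beta^{(0)})[u_1,\dots,u_j]\},$$

*and let $J$ be the matrix of $-H_1$. Then, for $j\le\ell$ and any vectors $u_i$,*

$$\|D^j\Psi(\beta^{(0)})[u_1,\dots,u_j]\|_q+\|H_j[u_1,\dots,u_j]\|\le C_qB\prod_i\|u_i\|, \tag{A.2}$$

$$\|J-E\psi'(\varepsilon)\mathbf G_0\|\le CBr, \tag{A.3}$$

$$\mathrm{Cov}(z,R_\psi)=-J(\beta^{(1)}-\beta^*)+W+U. \tag{A.4}$$

*Here $\|U\|\le CBr^\alpha$ and*

$$W=\sum_{j=2}^\ell\sum_{i=1}^jH_j[v^*,\dots,v^*,\beta^{(i)}-\beta^*,v_{i+1},\dots,v_j].$$

**Proof.** By Faà di Bruno's formula, $D^j\Psi(\beta)[u_1,\dots,u_j]$ is a sum over the partitions $\pi$ of $\{1,\dots,j\}$ of the terms

$$(-1)^{|\pi|}\psi^{(|\pi|)}\{y-f(x,\beta)\}\prod_{A\in\pi}D^{|A|}f(x,\beta)[u_i:i\in A].$$

Hölder's inequality bounds the first term in (A.2). The second is then bounded by using $\|\mathrm{Cov}(z,Y)\|\le C\|Y\|_2$ for scalar $Y$.

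We have $J=\mathrm{Cov}(z,\psi'\{y-f(x,\beta^{(0)})\}z)$. By (A.1), replacing the argument of $\psi'$ with $\varepsilon$ changes this matrix by at most $CBr$. Independence of $x$ and $\varepsilon$ then gives (A.3).

Now take $j=\ell$ and unit vectors $u_i$. Each factor in the last display is Lipschitz in $\beta$ in every $L^q$, except $D^\ell f$, which is Hölder of order $\alpha-\ell$. So $D^\ell\Psi(\beta)[u_1,\dots,u_\ell]$ is Hölder in $L^2$ of order $\alpha-\ell$ on the segment from $\beta^{(0)}$ to $\beta^*$, with constant $CB$.

Let $R^*$ be $R_\psi$ with every $v_j$ replaced by $v^*$. Taylor's formula with integral remainder gives $\|R^*-\psi(\varepsilon)\|_2\le CBr^\alpha$. Since $\mathrm{Cov}\{z,\psi(\varepsilon)\}=0$, the vector $U=\mathrm{Cov}(z,R^*)$ has norm at most $CBr^\alpha$. Telescoping each difference $H_j[v_1,\dots,v_j]-H_j[v^*,\dots,v^*]$ gives (A.4). ∎

Let $\mu_0=E\phi(\varepsilon)>0$. Call $(\beta^{(0)},\hat{\mathbf G},\hat\mu)$ *regular*, with constant $C_1$, if $\beta^{(0)}$ is $\bar s$-sparse and

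$$r+|\hat\mu-\mu_0|+\max_{|A|\le3\bar s}\|(\hat{\mathbf G}-\mathbf G_0)_{AA}\|\le C_1\gamma. \tag{A.5}$$

If $r=O_p(\gamma)$, the left side of (A.5) is $O_p(\gamma)$. For $\hat\mu$ this follows from (A.1) and Chebyshev's inequality. For $\hat{\mathbf G}$, use the covariance bound with $u=4\bar u$ and a union bound over $A$.

In the next two lemmas we assume the conditions of Theorem 1 and condition on a regular triple. Constants may depend on $C_1$, but not otherwise on the triple. By (A.1) and (A.5), the eigenvalues of $\hat{\mathbf G}_{AA}$ lie in $[c_0/2,C]$ whenever $|A|\le3\bar s$.

Put $\xi=V-\hat{\mathbf G}\beta^*$ and define

$$\zeta_S=\hat{\mathbf G}_{SS}^{-1}\xi_S,\qquad \zeta_{S^c}=\xi_{S^c}-\hat{\mathbf G}_{S^cS}\zeta_S,\qquad\beta_S^o=\beta_S^*+\zeta_S,\qquad\beta^o_{S^c}=0 .$$

With $\eta=c_0/8$, let $\zeta_j^>=\zeta_jI(|\zeta_j|>\eta\lambda)$ and $\Delta=\max_{|A|\le\bar s}\|\zeta_A^>\|$. The following deterministic bound is in the spirit of Zhang and Zhang (2012).

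**Lemma A.3.** *Every solution of (2.3) satisfies $\|\beta^+-\beta^o\|\le C\Delta$.*

**Proof.** Let $v=\beta^+-\beta^o$. The vector $V-\hat{\mathbf G}\beta^o$ vanishes on $S$ and equals $\zeta$ on $S^c$. Since $\beta^o$ is feasible in (2.3),

$$\frac{c_0}4\|v\|^2\le\sum_{j\notin S}\{\zeta_jv_j-p_\lambda(|v_j|)\}+\sum_{j\in S}\{p_\lambda(|\beta_j^o|)-p_\lambda(|\beta_j^+|)\}.$$

From $p_\lambda(t)\ge\lambda\min(t,\lambda)$ we get $\eta\lambda t-p_\lambda(t)\le\eta t^2$. As $v_{S^c}$ is $\bar s$-sparse, the first sum is at most $\eta\|v\|^2+\Delta\|v\|$.

The penalty equals its maximum $(a+1)\lambda^2/2$ on $[a\lambda,\infty)$. So the second sum is at most $(a+1)\lambda^2|A|/2$, where $A=\{j\in S:|\beta_j^+|<a\lambda\}$. For $j\in A$,

$$|v_j+\zeta_j^>|\ge\beta_{\min}-(a+\eta)\lambda\ge\beta_{\min}/2 .$$

Hence $|A|\le4(\|v\|+\Delta)^2/\beta_{\min}^2$. By (A2),

$$\frac{c_0}8\|v\|^2\le\Delta\|v\|+o(1)(\|v\|+\Delta)^2,$$

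and the lemma follows. ∎

Say that an $\bar s$-sparse estimator $\tilde\beta$ has *level* $\theta$ if, for every $M$, there is a $C$ such that

$$P\big\{|e'(\tilde\beta-\beta^*)|+\|\tilde\beta_{S^c}\|>C(\sqrt{u/n}+\theta)\big\}\le Ce^{-u} \tag{A.6}$$

for all large $n$, all unit vectors $e$ and all $1\le u\le M\bar u$. Apply (A.6), with $u+2s$ in place of $u$, to a $1/2$-net of the unit sphere of $\mathbb R^S$. This gives, in the same range of $u$,

$$P\big\{\|\tilde\beta-\beta^*\|>C(\sqrt{(s+u)/n}+\theta)\big\}\le Ce^{-u}. \tag{A.7}$$

**Lemma A.4.** *Let $\beta^{(1)},\dots,\beta^{(\ell)}$ be independent and of level $\theta\le C\gamma$. Then their update $\beta^+$ has level $\theta^+=\gamma\theta+r^\alpha$. If $\theta^+=o(\lambda)$, then $\beta^+$ has support $S$ with probability tending to one.*

**Proof.** Fix $M$ and $1\le u\le M\bar u$. Each bound below holds outside an event of probability $Ce^{-u}$. By (A.7), $\max_j\|v_j\|\le C\gamma$. Write $R=R_{\psi_0}$. By (A.4),

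$$\hat\mu\xi=(\widehat{\mathrm{Cov}}-\mathrm{Cov})(z,[R])+\mathrm{Cov}(z,[R]-R)+U+(\hat\mu\hat{\mathbf G}-J)(\beta^{(1)}-\beta^*)+W .$$

Let $e$ be a fixed $2\bar s$-sparse unit vector. We bound its inner product with each of the five terms.

*First term.* Put $\tilde z=e'(z-Ez)$, and let $\mathbb P_m$ denote the average over the new block. The term equals

$$(\mathbb P_m-E)(\tilde z[R])-\mathbb P_m\tilde z\cdot\mathbb P_m[R].$$

Since $\tilde z$ is sub-Gaussian and $|[R]|\le1$, it is at most $C\sqrt{u/n}$ in absolute value.

*Second term.* Put $R_1=R-\Psi(\beta^{(0)})$. Since $|\psi_0|\le1/2$, we have $|[R]-R|\le2^{k-1}|R_1|^k$ for every integer $k\ge1$. Take $k\ge1/\delta$. By (A.2), the term is at most $C\gamma^k\le Cn^{-1/2}$.

*Third term.* This is at most $Cr^\alpha$.

*Fourth term.* Put $w=(\hat\mu\hat{\mathbf G}-J)'e$. By (A.3) and (A.5), $\|w_A\|\le C\gamma$ whenever $|A|\le\bar s$. Since $\beta^{(1)}$ is $\bar s$-sparse, (A.6) gives

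$$|w'(\beta^{(1)}-\beta^*)|\le|w_S'(\beta^{(1)}-\beta^*)_S|+C\gamma\|\beta^{(1)}_{S^c}\|\le C\gamma(\sqrt{u/n}+\theta).$$

*Fifth term.* Each summand of $e'W$ has the form $w'(\beta^{(i)}-\beta^*)$, where $w$ is independent of $\beta^{(i)}$. By (A.2), $\|w\|\le C\gamma$. Conditioning on $w$ and using (A.6) gives the bound $C\gamma(\sqrt{u/n}+\theta)$.

Altogether,

$$|e'\xi|\le C(\sqrt{u/n}+\theta^+). \tag{A.8}$$

Now let $e$ be a fixed $\bar s$-sparse unit vector. Then $e'\zeta=\tilde e'\xi$, where

$$\tilde e_{S^c}=e_{S^c},\qquad\tilde e_S=\hat{\mathbf G}_{SS}^{-1}(e_S-\hat{\mathbf G}_{SS^c}e_{S^c}).$$

The vector $\tilde e$ is nonrandom given the triple, is $2\bar s$-sparse, and has norm at most $C$. So (A.8) also holds for $e'\zeta$.

For each $k\le\bar s$ and each set $A$ of size $k$, apply this bound to a $1/2$-net of the unit sphere of $\mathbb R^A$, with $u+k\log(10p)\le(M+1)\bar u$ in place of $u$. The total failure probability is at most

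$$\sum_{k\ge1}(5p)^k\,Ce^{-u}(10p)^{-k}\le Ce^{-u}.$$

By (A2), we obtain simultaneously for all $|A|\le\bar s$,

$$\|\zeta_A\|\le C\Big(\sqrt{|A|\log(10p)/n}+\sqrt{u/n}+\theta^+\Big)\le\tfrac12\eta\lambda\sqrt{|A|}+C(\sqrt{u/n}+\theta^+). \tag{A.9}$$

If $|\zeta_j|>\eta\lambda$ for all $j\in A$, then $\tfrac12\eta\lambda\sqrt{|A|}\le\tfrac12\|\zeta_A\|$. Hence $\Delta\le C(\sqrt{u/n}+\theta^+)$. For any fixed unit vector $e$, Lemma A.3 now gives

$$|e'(\beta^+-\beta^*)|+\|\beta^+_{S^c}\|\le|e_S'\zeta_S|+2\|\beta^+-\beta^o\|\le C(\sqrt{u/n}+\theta^+).$$

This proves the first claim.

For the second, let $u\to\infty$ so slowly that $\sqrt{u/n}=o(\lambda)$. Then (A.9) gives $\max_j|\zeta_j|\le\eta\lambda$, so $\Delta=0$ and $\beta^+=\beta^o$. Finally, $|\beta_j^o|\ge\beta_{\min}-\eta\lambda>0$ for $j\in S$. ∎

**Proof of Theorem 1.** Given a regular triple, the center has level $\theta_0=r$. Estimators computed from disjoint blocks are conditionally independent. By Lemma A.4, an estimator of depth $t$ has level $\theta_t=\gamma\theta_{t-1}+r^\alpha$. Since $T\ge1/\delta$,

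$$\theta_T\le\gamma^Tr+2r^\alpha\le n^{-1/2}+2r^\alpha .$$

So estimators of depth $T$ have level $r^\alpha$.

Let $r_t$ be the error of the center after $t$ replacements. By Lemma A.1, $r_0=O_p(\gamma)$. If $r_t=O_p(\gamma)$, the triple is regular with probability arbitrarily close to one when $C_1$ is large. Then (A.7) gives $r_{t+1}=O_p(\sqrt{s/n}+r_t^\alpha)$, which is again $O_p(\gamma)$. By induction,

$$r_t=O_p\big(\sqrt{s/n}+\gamma^{\alpha^t}\big).$$

Since $\alpha^T\ge1/\delta$, the final center has $r=O_p(\sqrt{s/n})$. Parts (i), (ii) and (iii) now follow from (A.7), (A.6) and the second claim of Lemma A.4, respectively. ∎

**Lemma A.5.** *Assume the conditions of Theorem 1 and $\kappa_n\to0$. Put $B=\max_{1\le j\le\ell+1}\sup|\hat\psi^{(j)}|$. Suppose that, for a fixed $\psi\in L^2(F)$ with $\int\psi\,dF=0$,*

$$B(\kappa_n+\sqrt{s/n})=o_p(1),\qquad\int\hat\psi'\,dF=1+o_p(1),\qquad\int(\hat\psi-\psi)^2dF=o_p(1). \tag{A.10}$$

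*Then the conclusions of Theorem 2 hold with $\sigma^2=\int\psi^2dF$.*

**Proof.** We have $(s/n)^{\alpha/2}=o(n^{-1/2})=o(\lambda)$, so sparsity follows from Theorem 1(iii).

Condition on the final triple and on the block used in Step 4. The $\beta^{(j)}$ are then independent and of level $r^\alpha=o_p(n^{-1/2})$. Hence

$$w'(\beta^{(i)}-\beta^*)=O_p(\|w\|n^{-1/2}) \tag{A.11}$$

for any $w$ determined by the conditioning variables and the $\beta^{(j)}$ with $j\ne i$. Also, $r$ and all $\|v_j\|$ are $O_p(\sqrt{s/n})$.

Put $R=R_{\hat\psi}$ and $d=\hat{\mathbf G}_{SS}^{-1}\mathbf G_{SS}^{1/2}e_n$, and apply Lemma A.2 to $\hat\psi$. On the event $\hat S=S$, (2.5) and (A.4) give

$$e_n'\mathbf G_{SS}^{1/2}(\hat\beta^I-\beta^*)_S=d'(\hat{\mathbf G}-J)_{SS}(\beta^{(1)}-\beta^*)_S+d'W_S+d'U_S+(\widehat{\mathrm{Cov}}-\mathrm{Cov})(d'z_S,R).$$

By (A.3), (A.5) and (A.10), $\|(\hat{\mathbf G}-J)_{SS}\|=o_p(1)$. So the first term is $o_p(n^{-1/2})$, by (A.11). By (A.2) and (A.11), the second is $O_p(B\sqrt{s/n}\,n^{-1/2})$. The third is $O_p(B\kappa_nn^{-1/2})$. Both are $o_p(n^{-1/2})$ by (A.10).

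For the last term, put $\tilde z=d'(z-Ez)_S$ and

$$Z=e_n'\mathbf G_{SS}^{-1/2}\{\nabla f(x,\beta^*)-E\nabla f(x,\beta^*)\}_S .$$

By (B1), (A.1) and (A.5), $\|\tilde z-Z\|_2=o_p(1)$. By (A.1) and (A.2), $\|R-\hat\psi(\varepsilon)\|_4=O_p(B\sqrt{s/n})=o_p(1)$. Independence of $x$ and $\varepsilon$ then gives

$$\|\tilde zR-Z\psi(\varepsilon)\|_2\le\|\tilde z\|_4\|R-\hat\psi(\varepsilon)\|_4+\|\tilde z\|_2\|(\hat\psi-\psi)(\varepsilon)\|_2+\|\tilde z-Z\|_2\|\psi(\varepsilon)\|_2=o_p(1).$$

Over $I_2$, the average of $\tilde z$ is $O_p(n^{-1/2})$ and the average of $R$ is $o_p(1)$. Chebyshev's inequality, conditionally on $I_1$, therefore yields

$$e_n'\mathbf G_{SS}^{1/2}(\hat\beta^I-\beta^*)_S=|I_2|^{-1}\sum_{i\in I_2}Z_i\psi(\varepsilon_i)+o_p(n^{-1/2}).$$

Averaging with the same expansion for $\hat\beta^{II}$ gives $n^{-1}\sum_{i=1}^nZ_i\psi(\varepsilon_i)+o_p(n^{-1/2})$. Here $Z$ has mean zero, variance one and a bounded fourth moment. It is independent of $\psi(\varepsilon)$, whose law is fixed. So Lindeberg's condition holds, and (1.2) follows.

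It remains to bound the norm. By (A.2)–(A.4) and (A.10), $\|\mathrm{Cov}(z_S,R)\|=O_p(\sqrt{s/n})$. Also, $\|R\|_2$ and $\max_j\|(z_j-Ez_j)R\|_2$ are $O_p(1)$, by the splitting of $R$ used above. Summing conditional variances over $j\in S$ gives

$$\|(\widehat{\mathrm{Cov}}-\mathrm{Cov})(z_S,R)\|=O_p(\sqrt{s/n}).$$

With (2.5) and Theorem 1(i), this proves $\|\hat\beta-\beta^*\|=O_p(\sqrt{s/n})$. ∎

**Proof of Theorem 2.** We verify (A.10). On the block of Step 4, let $F_m$ be the empirical distribution function of the true errors, and put $\bar d=m^{-1}\sum_i|\hat\varepsilon_i-\varepsilon_i|$. By (A.1) and (A3), $\bar d=O_p(\sqrt{s/n})=o_p(h^3)$. Likewise, $\sup|F_m-F|=O_p(n^{-1/2})=o_p(h^3)$. With $g_h=g*\phi_h$,

$$\sup|\hat g-g_h|\le Ch^{-2}\bar d+Ch^{-1}\sup|F_m-F|=o_p(h). \tag{A.12}$$

At most a fraction $\bar d/h$ of the residuals differ from the errors by more than $h$. So, uniformly in $k$,

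$$F(\hat b_k-h)-o_p(h)\le\tau_k\le F(\hat b_k+h)+o_p(h). \tag{A.13}$$

Neither bound requires $K$ to be fixed. Define

$$\chi_k(t)=\tau_k-I(t<b_k^*),\qquad\hat\chi_k(t)=\tau_k-\Phi\{(\hat b_k-t)/h\}.$$

The variables $\chi_k(\varepsilon)$ are centered, with covariance matrix $\Omega$. Also, $\int\hat\chi_k'\,dF=g_h(\hat b_k)$.

Under (C1), (A.13) gives $\hat b_k\to b_k^*$ in probability. Hence $g_h(\hat b_k)\to g(b_k^*)$ and $\hat\chi_k\to\chi_k$ in $L^2(F)$, both in probability. By (A.12), $\hat{\mathbf g}\to\mathbf g$. Therefore $\hat\omega\to\omega$, where $\omega=\Omega^{-1}\mathbf g$ in the adaptive case.

It follows that $B=O_p(h^{-\ell-1})$, and that (A.10) holds with $\psi=\sum_k\omega_k\chi_k/\omega'\mathbf g$. Since $\int\psi^2dF=\sigma^2(\omega)$, Lemma A.5 completes the proof. ∎

**Proof of Theorem 3.** Put $\varphi=-g'/g$. Under (C2), $g'$ is integrable, $g(\pm\infty)=0$ and $\int\varphi\,dF=0$. By the Cauchy–Schwarz inequality,

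$$|g(t)-g(\tilde t)|\le\{I_g|F(t)-F(\tilde t)|\}^{1/2}. \tag{A.14}$$

So $g$ is bounded and Hölder of order $1/2$, and $\sup|g_h-g|=O(\sqrt h)$. By (A.13), $\max_k|F(\hat b_k)-\tau_k|=O_p(h)$. Together with (A.12) and (A.14), this gives

$$\max_k|\hat g(\hat b_k)-g(b_k^*)|=O_p(\sqrt h),\qquad\max_k\|\hat\chi_k-\chi_k\|_{L^2(F)}=O_p(\sqrt h).$$

The matrix $\Omega^{-1}$ is $K+1$ times the tridiagonal matrix with rows $(-1,2,-1)$. With $\omega=\Omega^{-1}\mathbf g$, we therefore have

$$\sum_k|\omega_k|=O(K^2),\qquad\sum_k|\hat\omega_k-\omega_k|=O_p(K^2\sqrt h).$$

Since $K^4h\to0$, it follows that

$$\Big\|\sum_k\hat\omega_k\hat\chi_k-\sum_k\omega_k\chi_k\Big\|_{L^2(F)}+|\hat\omega'\hat{\mathbf g}-\omega'\mathbf g|+\Big|\sum_k\hat\omega_kg_h(\hat b_k)-\hat\omega'\hat{\mathbf g}\Big|=o_p(1).$$

Next, $\int\chi_k\varphi\,dF=g(b_k^*)$. Hence $\sum_k\omega_k\chi_k$ is the orthogonal projection of $\varphi$ onto the span of the $\chi_k$, and $\omega'\mathbf g$ is its squared norm.

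In terms of the uniform variable $F(\varepsilon)$, this projection averages $\varphi\circ F^{-1}$ over $K+1$ intervals of equal length. Such averages converge in $L^2(0,1)$, because they do so for continuous functions and averaging is a contraction. Thus $\sum_k\omega_k\chi_k\to\varphi$ in $L^2(F)$, and $\omega'\mathbf g\to I_g$.

Finally, $B=O_p(K^2h^{-\ell-1})=O_p(h^{-\ell-2})$. So (A.10) holds with $\psi=\varphi/I_g$, and Lemma A.5 applies. ∎

**Proof of Theorem 4.** Put $d=s-1$, $r^2=d/(8C_gn)$ and $\bar\beta=(2,\dots,2)'$. By comparison of volumes, the ball of radius $r$ in $\mathbb R^d$ contains $2^d$ points at mutual distances at least $r/2$. Label them $t_\nu$, $\nu\in\{-1,1\}^d$.

Let $P_\nu$ be the law of the data when $y=x'\bar\beta+x_{-1}'t_\nu+\varepsilon$. By (3.1), its Kullback–Leibler divergence from the law with $t_\nu$ replaced by $0$ is at most $nC_gr^2=d/8$.

Let $\nu$ be uniformly distributed. Its mutual information with the data is then at most $d/8$. Its coordinates are independent, so some $\nu_j$ has mutual information at most $1/8$ with the data. Fix this $j$. By Pinsker's inequality, the laws of the data given $\nu_j=1$ and given $\nu_j=-1$ are within $1/2$ in total variation. Every rule for guessing $\nu_j$ therefore errs with probability at least $1/4$.

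Take a smooth function $\chi$ with $\chi(0)=1$ that vanishes on $[1/25,\infty)$. Put $A_n=M(s/n)^{\alpha/2}$, so that $A_n\le Cr^\alpha$, and define

$$\Gamma(t)=A_n\sum_\nu\nu_j\,\chi(\|t-t_\nu\|^2/r^2),\qquad f(x,\beta)=x'\beta+x_1\Gamma(\beta_{-1}-\bar\beta_{-1}).$$

The summands have disjoint supports. So $\|D^i\Gamma\|\le Cr^{\alpha-i}$ for $i\le\ell+1$, with $C$ free of $d$. Consequently,

$$\|D^\ell\Gamma(t)-D^\ell\Gamma(\tilde t)\|\le C\min(r^{\alpha-\ell},r^{\alpha-\ell-1}\|t-\tilde t\|)\le C\|t-\tilde t\|^{\alpha-\ell},$$

and $\sup\|\nabla\Gamma\|\to0$.

Let $\mathcal B$ be the open unit ball about $\bar\beta$. Let $\mathcal P_n$ consist of the points

$$\beta^\nu=\bar\beta+(-A_n\nu_j,\ t_\nu')' .$$

The preceding bounds give (B1)–(B2) with $c_0=1/4$. Since $\nabla\Gamma(t_\nu)=0$, we have $\mathbf G=\mathbf I_s$ at each $\beta^\nu$. This proves (i).

Under $\beta^\nu$ the data have law $P_\nu$. If $|\tilde\beta_1-\beta_1^\nu|<A_n$, then $2-\tilde\beta_1$ has sign $\nu_j$. This proves (ii).

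If (1.3) fails, then $\kappa_n\ge\kappa>0$ along a subsequence. Choose $M$ with $P\{|N(0,\sigma^2)|\ge M\kappa\}<1/4$. Then (ii) contradicts (1.2) along the maximizing sequence of parameters. ∎

**Proof of Proposition 1.** (i) As a function of $b_k$, (2.1) is concave and piecewise linear. Its slopes have the form $\omega_k(i-n\tau_k)$ with $i$ an integer, so none is zero. Such a function has no local minimum.

(ii) Conditions (B1)–(B2) hold by direct calculation on the open ball of radius $1/4$ about $\bar\beta$, and $\mathbf G=\mathbf I_s$ in both models. The first coordinates of the two normalized errors are

$$X_n=\sqrt n(\hat\theta_1-2),\qquad Y_n=X_n-\sqrt n\,\|\hat\theta_{-1}-\bar\beta_{-1}\|^2 .$$

They have the same limit law, and $X_n\ge Y_n$. Hence $E|\arctan X_n-\arctan Y_n|\to0$. By tightness, $X_n-Y_n=o_p(1)$.

Since (1.2) holds for every sequence $e_n$, we have $\min_jP\{n(\hat\theta_j-2)^2\ge\sigma^2\}\ge1/4$ for large $n$. So, with probability at least $1/8$, this inequality holds for at least one eighth of the indices $j\ge2$. On that event, $X_n-Y_n\ge\sigma^2(s-1)/(8\sqrt n)$. Therefore $s/\sqrt n\to0$. ∎

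## References

Bickel, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–671.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bradic, J., Fan, J. and Wang, W. (2011). Penalized composite quasi-likelihood for ultrahigh dimensional variable selection. *J. Roy. Statist. Soc. Ser. B* **73**, 325–349.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* **96**, 1348–1360.

Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* **39**, 338–357.

Gu, Y. and Zou, H. (2020). Sparse composite quantile regression in ultrahigh dimensions with tuning parameter calibration. *IEEE Trans. Inform. Theory* **66**, 7132–7154.

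Jiang, X., Jiang, J. and Song, X. (2012). Oracle model selection for nonlinear models based on weighted composite quantile regression. *Statist. Sinica* **22**, 1479–1506.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Moon, H. and Zhou, W.-X. (2022). High-dimensional composite quantile regression: optimal statistical guarantees and fast algorithms. arXiv:2208.09817.

Nemirovski, A. (2000). Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics*, Lecture Notes in Math. **1738**, 85–277. Springer.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.* **16**, 356–366.

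Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Yang, Z., Wang, Z., Liu, H., Eldar, Y. C. and Zhang, T. (2015). Sparse nonlinear regression: parameter estimation and asymptotic inference. arXiv:1511.04514.

Zhang, C.-H. and Zhang, T. (2012). A general theory of concave regularization for high-dimensional sparse estimation problems. *Statist. Sci.* **27**, 576–593.

Zhang, Y., Lian, H. and Yu, Y. (2020). Ultra-high dimensional single-index quantile regression. *J. Mach. Learn. Res.* **21**, 1–25.

Zhao, Z. and Xiao, Z. (2014). Efficient regressions via optimally combining quantile information. *Econometric Theory* **30**, 1272–1314.

Zou, H. and Yuan, M. (2008). Composite quantile regression and the oracle model selection theory. *Ann. Statist.* **36**, 1108–1126.
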